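# Convergence and Exponential Divergence of Legendre-Moment Control for Single-Input Linear Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Legendre-moment method controls an ensemble by steering a truncation of its moment system exactly. We study its behavior, on a fixed horizon, as the truncation order $N$ grows. The ensembles are time-invariant, linear, $L^2$-controllable and polynomial in one parameter. We first show that infinitely many truncations are controllable. For a single input and the minimum-energy controller, we then prove that the map from targets to attained states has norm at least $e^{(\Lambda-o(1))N}$. The exponent $\Lambda\ge0$ is explicit, and it vanishes exactly when the density of states is the equilibrium measure of the spectrum. If the drift is affine, its eigenvalues trace disjoint regular arcs, and every member is controllable, then this rate is exact, and the method converges for all data if and only if $\Lambda=0$. Among single-input ensembles with symmetric drift, it converges for all data exactly for scalar systems with affine drift and a nowhere vanishing input coefficient. In contrast, moments taken in a Krylov basis give convergence for every approximately controllable, bounded, single-input linear system on an infinite-dimensional Hilbert space.

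## 1. Introduction

Ensemble control seeks one input that steers a whole family of systems close to a target profile. For linear families, conditions for the existence of such inputs have been studied extensively [2, 3, 4]. Computing one requires a finite model. Ning, Cheng, Zhang and Li [1] obtain a model by expanding the state in Legendre polynomials of the parameter and truncating the resulting banded system. Their algorithms steer the truncation exactly, apply that input to the ensemble, and raise the order until the error is small.

This procedure needs controllable truncations, and it needs the error to become small. The first point is examined in [1] for systems of the form $\dot x=\beta Ax+Bu$. For the second, [1] proves that truncated trajectories converge under each *fixed* input. The designed input, however, changes with the order, and the error bound of [1] depends on its size. Convergence of the method therefore does not follow. Other designs use singular value decompositions [5] or collocation [6], and we know of no result for them that settles this question.

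The closest ideas come from approximation theory. The Kalmár–Walsh theorem links convergence of polynomial interpolation to the equilibrium measure [7], and Erdős and Turán proved mean convergence at Gauss nodes [8]. Polynomial interpolation also governs flat limits of kernel interpolants [9] and Gaussian kernel interpolation [10], and a related reduction describes minimum-energy controls on short horizons [11]. Here the horizon is fixed and the dimension grows.

We prove the following for $L^2$-controllable, time-invariant ensembles with polynomial coefficients. Items 2–5 concern a single input.

1. For any number of inputs, infinitely many truncations are controllable (Theorem 2.2).
2. Up to a relative error $O(1/N)$, the minimum-energy design is determined by a purely algebraic map between Krylov vectors. The same holds for every linear controller whose norm is within a fixed factor of the minimum (Theorem 3.3).
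3. The design diverges exponentially, even for real-analytic targets, unless an explicit potential is constant on the spectrum (Theorem 4.3). For regular ensembles with affine drift, we obtain the exact rate and the converse (Theorem 4.4).
4. For symmetric drifts of any degree, the class covered by the error analysis of [1], the design converges for all data exactly when the system is $\dot x=(a_0+a_1\beta)x+b(\beta)u$ with $b$ zero-free on the parameter interval (Theorem 4.5). The example simulated in [1, §4.2] is of this type.
5. With Krylov moments in place of Legendre moments, the design always converges (Theorem 3.5).

The divergence occurs in elementary problems. For single-input oscillators with frequency $c+\beta$, the design for one constant target converges when $c$ exceeds the golden ratio, and diverges exponentially when $c$ lies strictly between $1$ and the golden ratio (Example 4.6).

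Section 2 treats controllability of the truncations. Section 3 analyzes designs based on an arbitrary finite model. Section 4 applies this analysis to Legendre moments. The appendix contains the inequalities used in Section 3.

## 2. Controllability of Truncated Moment Systems

We consider
$$
\dot x(t,\beta)=A(\beta)x(t,\beta)+B(\beta)u(t),\qquad \beta\in[-1,1],\tag{2.1}
$$
where $A$ and $B$ are real polynomial matrices of sizes $n\times n$ and $n\times m$. The state space is $\mathcal X=L^2([-1,1],\mathbb R^n)$, complexified when convenient, and $A$ also denotes the multiplication operator. Put
$$
d=\deg A,\qquad \Delta(z,\beta)=\det(zI-A(\beta)).
$$
**Throughout, (2.1) is assumed to be $L^2$-ensemble controllable.** Equivalently, the columns of $A^kB$, $k\ge0$, span a dense subspace of $\mathcal X$ [12].

### 2.1. Moment Dynamics and Gauss Nodes

Let $P_k$ be the orthonormal Legendre polynomials. Let $\Pi_N$ be the orthogonal projection onto the space $\mathcal X_N$ of vector polynomials of degree less than $N$. The truncation of [1] that retains $N$ vector moments is the pair
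$$
A_N=\Pi_NA|_{\mathcal X_N},\qquad B_N=\Pi_NB.
$$
We always take $N>\deg B$, so that $B_N=B$. We call $N$ *admissible* if $(A_N,B_N)$ is controllable.

Let $\beta_k=\cos\theta_k$, $1\le k\le N$, be the zeros of $P_N$, and let $w_k$ be the Gauss weights. We use the classical facts [13]
$$
\|f\|^2=\sum_kw_k|f(\beta_k)|^2\quad(f\in\mathcal X_N),\qquad
w_kP_N'(\beta_k)^2=\frac{2N+1}{1-\beta_k^2},\qquad
\frac{(k-1)\pi}N<\theta_k<\frac{k\pi}N.\tag{2.2}
$$
Both $N^{-1}\sum_k\delta_{\beta_k}$ and $P_N^2\,d\beta$ converge weakly to the arcsine measure $d\omega=d\beta/(\pi\sqrt{1-\beta^2})$.

Multiplication by $\beta$ has a tridiagonal matrix $J$ in the basis $P_k$. Its diagonal is zero and its off-diagonal entries tend to $1/2$. Let $J_N$ be its leading $N\times N$ block, and put $G_N=A(J_N)$. Thus $G_Nf\in\mathcal X_N$ interpolates $Af$ at the nodes, and by (2.2), $G_N$ is orthogonally equivalent to $\bigoplus_kA(\beta_k)$. If $A$ is affine, then $A_N=G_N$, so the truncation is the ensemble sampled at the nodes.

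### 2.2. Existence of Controllable Truncations

Let $r=\deg_\beta\Delta$. For a finite set $Z\subset(-1,1)$, put $h_Z=\prod_{\xi\in Z}(\beta-\xi)$. Let $\mathcal J(Z)$ be the system that $(A,B)$ induces on $\mathbb C[\beta]^n/h_Z^r\mathbb C[\beta]^n$. Its coordinates are the derivatives $f^{(j)}(\xi)$ with $j<r$ and $\xi\in Z$.

**Lemma 2.1.**

(a) *For every $z\in\mathbb C$, the polynomial $\Delta(z,\cdot)$ is nonzero. In particular, $r\ge1$.*

(b) *There is a finite set $E$ such that $\mathcal J(Z)$ is controllable whenever $Z\cap E=\emptyset$.*

(c) *If $m=1$, then for all but finitely many $z$, the polynomial $\Delta(z,\cdot)$ has at most one zero in $[-1,1]$, counted with multiplicity.*

*Proof.* (a) Otherwise some nonzero polynomial row $y$ satisfies $yA=zy$. Choose a nonzero scalar polynomial $s$ with $\int syB\,d\beta=0$. Then $sy$ annihilates every $A^kB$, which contradicts controllability.

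(b) Call $Z$ *critical* if it is minimal among the sets for which $\mathcal J(Z)$ is uncontrollable. The Hautus test then gives a left eigenvector annihilating $B$. By minimality, it has a nonzero component at every $\xi\in Z$. So the matrices $A(\xi)$ share an eigenvalue, and $|Z|\le r$ by (a).

The critical sets of a given size, written as increasing tuples, form a semialgebraic set. If this set is infinite, it contains a nonconstant analytic arc $t\mapsto(\xi_i(t))_i$ [14]. No coordinate is constant. Indeed, a constant coordinate would confine the shared eigenvalue, and hence every coordinate, to a finite set.

Pass to a subarc on which every $\xi_i'$ is nonzero and the Kalman matrix has constant rank. A smooth, nowhere zero left null vector of that matrix gives functionals
$$
\varphi_t(f)=\sum_{i,j}y_{ij}(t)f^{(j)}(\xi_i(t))
$$
that annihilate the columns of all $A^kB$. For a test function $\vartheta$, change of variables and integration by parts show that $f\mapsto\int\vartheta(t)\varphi_t(f)\,dt$ is bounded in the $L^2$ norm. By controllability it is zero. Hence $\varphi_t$ annihilates all polynomials, which forces $y(t)=0$, a contradiction. So there are finitely many critical sets, and we let $E$ be their union.

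(c) Exclude the eigenvalues of $A(\xi)$ for $\xi\in E\cup\{\pm1\}$. For any other $z$, let $Z$ be the zero set of $\Delta(z,\cdot)$ in $[-1,1]$. By the Smith normal form, the total multiplicity of these zeros is the dimension of the cokernel of $zI-A$ on $\mathcal J(Z)$. By (b) and the Hautus test, this dimension is at most one. ∎

**Theorem 2.2.** *Let $m$ be arbitrary.*

(a) *There is an integer $k\ge1$ such that $N=kp$ is admissible for every sufficiently large prime $p$.*

(b) *If $A$ is affine, every sufficiently large even $N$ is admissible.*

*Proof.* (a) Let $Q_k\in\mathbb Z[\tfrac12][\beta]$ be the Legendre polynomial with $Q_k(1)=1$. We use two classical arithmetic facts, for which see [15].

First, $Q_k(1+2t)=\sum_i\binom{k+i}{2i}\binom{2i}it^i$. When $k$ is a power of two, the reversed polynomial is Eisenstein at $2$, so the zeros of $Q_k$ have degree $k$ over $\mathbb Q$. We can therefore fix $k$ such that the zero set $Z$ of $h=Q_k$ avoids $E$.

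Second, for odd primes $p$ we have Schur's congruence
$$
Q_{kp+j}\equiv Q_k^{\,p}\,Q_j\pmod p,\qquad 0\le j<p.\tag{2.3}
$$
It follows from the identity $g=(1-2\beta t+t^2)^{(p-1)/2}g^p$ for $g=\sum_iQ_it^i$.

Write $\Delta=\sum_j\Delta_j(z)\beta^j$. By Lemma 2.1(a), there are real polynomials $s_j$ with $\sum_js_j\Delta_j=1$. Let $\mathcal O\subset\mathbb R$ be the ring generated by $1/(2k)!$, the coefficients of $A$, $B$ and the $s_j$, and the inverse of a nonzero maximal minor of the Kalman matrix of $\mathcal J(Z)$ in the monomial basis. By the Nullstellensatz, this finitely generated ring maps to a number field. Hence it maps to $\mathbb F=\overline{\mathbb F}_p$ for all large $p$. After this reduction, the system on $\mathbb F[\beta]^n/h^r\mathbb F[\beta]^n$ is controllable, and $\Delta(z,\cdot)\ne0$ for every $z\in\mathbb F$.

Let $N=kp$ with $p$ large. On polynomials of degree less than $N+d$, the projection $\Pi_N$ cancels the top coefficients by subtracting multiples of $Q_{N+d-1},\dots,Q_N$. By (2.3), these polynomials keep their degrees modulo $p$ and become multiples of $h^p$. So $(A_N,B_N)$ has a well-defined reduction, namely the system on $\mathbb F[\beta]^n/h^p\mathbb F[\beta]^n$.

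We apply the Hautus test to this reduction. Let a functional $\varphi$ on $\mathbb F[\beta]^n$ annihilate $h^p\mathbb F[\beta]^n$, $(zI-A)\mathbb F[\beta]^n$ and the columns of $B$. By the adjugate identity, it annihilates all multiples of $\Delta(z,\cdot)$, and hence all multiples of $\gcd(h^p,\Delta(z,\cdot))$. This gcd has degree at most $r$, so it divides $h^r$. Controllability modulo $h^r$ now gives $\varphi=0$. Thus a maximal minor of the Kalman matrix of $(A_N,B_N)$ has nonzero reduction, and so it is nonzero.

(b) Every nonzero number is a zero of only finitely many Legendre polynomials [16, Theorem 1.2], and in fact of at most one [17, Theorem 1.1]. Hence the nodes avoid $E$ for all large even $N$. The truncation is then a quotient of the controllable system $\mathcal J(\{\beta_k\})$. ∎

Part (b) is the only place where the recent preprints [16, 17] are used, and nothing below depends on it.

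**Example 2.3.** The parity restriction is needed. Take $A(\beta)=\beta\left(\begin{smallmatrix}1&-1\\1&1\end{smallmatrix}\right)$ and $B=(1,0)'$. The spectrum is a cross. By Lavrentiev's theorem, polynomials are dense in the continuous functions on it, so the ensemble is $L^2$-controllable. Every odd truncation contains the uncontrollable member $\beta=0$. Thus the equivalence between ensemble controllability and controllability of *all* truncations, stated in [1, §3.1], needs a qualification.

## 3. Control Design via Finite Models

From now on $m=1$, we write $b$ for $B$, and the horizon $T>0$ is fixed.

### 3.1. Designs and the Krylov Lift

In this subsection $A$ may be any bounded operator on a real Hilbert space $\mathcal X$, with $b\in\mathcal X$. A *model* is a controllable pair $(A_*,b_*)$ on a real Euclidean space $X$ of dimension $M$. Let $\chi$ be the characteristic polynomial of $A_*$, and let $a$ bound both $\|A\|$ and $\|A_*\|$. Put
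$$
F_u(z)=\int_0^Te^{(T-t)z}u(t)\,dt.
$$
From the zero state, the input $u$ takes the model to $F_u(A_*)b_*$ and the true system to $F_u(A)b$.

**Definition 3.1.** Fix $\kappa\ge1$. A *design* assigns to each model a linear map $f\mapsto u_f\in L^2(0,T)$. The input $u_f$ steers the model from $0$ to $f$, and its norm is at most $\kappa$ times the least possible. The *response* $S:X\to\mathcal X$ and the *Krylov lift* $L:X\to\mathcal X$ are the linear maps
$$
Sf=F_{u_f}(A)b,\qquad L(A_*^kb_*)=A^kb\quad(0\le k<M).
$$

The case $\kappa=1$ is the minimum-energy controller used in [1]. Fixed-endpoint linear-quadratic controllers, with uniformly bounded nonnegative state weights and a fixed positive input weight, are designs too.

We compare a design with an explicit input built from a flat output, in the sense of [18]. Let $\rho$ be the probability density on $[0,T]$ proportional to $(t(T-t))^{M-1}$, and let $W=F_\rho$. By Lemma A.1(iv),
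$$
W(z)=e^{Tz/2}+O(1/M)\quad\text{locally uniformly in }z.\tag{3.1}
$$

**Lemma 3.2.** *Let $R>a$. Let $\mathcal D\subset\{|z|<R\}$ be a finite disjoint union of piecewise smooth Jordan domains that contains the zeros of $\chi$, and let $\Gamma$ be the sum of their boundaries. Let $\phi$ be holomorphic on $\mathcal D$ and extend continuously to the closure of each component. Suppose that $f=\phi(A_*)b_*$ is real, and put*
$$
\mathcal I=\int_\Gamma|\phi(\zeta)/\chi(\zeta)|\,|d\zeta|.
$$
*There are $C$ and $M_0$, depending only on $a,R,T,\kappa$, such that for $M\ge M_0$,*
$$
F_{u_f}=Wp+\chi G,\qquad \max_{|z|\le R}|G(z)|\le C\mathcal I/M.\tag{3.2}
$$
*Here $G$ is entire, and $p$ is the Hermite interpolant of $\phi/W$ at the zeros of $\chi$. Moreover, on $\mathcal D$,*
$$
\phi-F_{u_f}=\chi Y,\qquad
Y(z)=\frac{W(z)}{2\pi i}\int_\Gamma\frac{\phi(\zeta)\,d\zeta}{W(\zeta)\chi(\zeta)(\zeta-z)}-G(z).\tag{3.3}
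$$

*Proof.* By (3.1), $1/W$ is uniformly bounded on $|z|\le R$ for large $M$. Let $z_1,\dots,z_M$ be the zeros of $\chi$. Hermite's formula reads
$$
p=\frac1{2\pi i}\int_\Gamma\frac{\phi(\zeta)}{W(\zeta)\chi(\zeta)}\,q_\zeta\,d\zeta,\qquad
q_\zeta(z)=\frac{\chi(\zeta)-\chi(z)}{\zeta-z}=\sum_{j=1}^M\prod_{l<j}(z-z_l)\prod_{l>j}(\zeta-z_l).
$$
Write $D=d/dt$, and let $\gamma_M$ be the constants defined in the appendix. Parts (ii), (i) and (iv) of Lemma A.1 give, for $|\zeta|\le R$,
$$
\|q_\zeta(D)\rho\|\le e^{aT}\sum_{j=0}^{M-1}(R+a)^j\|\rho^{(M-1-j)}\|\le \frac{e^{aT}e^{(R+a)T}}{\gamma_{M-1}}.
$$
Hence $u_0=p(D)\rho$ satisfies $\|u_0\|\le C\mathcal I/\gamma_{M-1}$. Integration by parts gives $F_{u_0}=Wp$. So $u_0$, and also its real part, steers the model to $f$. Therefore $\|u_f\|\le\kappa\|u_0\|$.

The input $u_f-u_0$ steers the model from $0$ to $0$. In controller canonical form, this means that $u_f-u_0=\chi(D)\psi$ for some $\psi\in H_0^M(0,T)$. Thus $F_{u_f}=Wp+\chi G$ with $G=F_\psi$. By Lemma A.1(ii)–(iv),
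$$
|G(z)|\le \sqrt2\,e^{TR}\gamma_M(1+\kappa)\|u_0\|\le C\mathcal I/M\qquad(|z|\le R).
$$
Finally, (3.3) follows from Hermite's remainder formula for $\phi/W-p$. ∎

**Theorem 3.3.** *There are $C$ and $M_0$, depending only on $a,T,\kappa$, such that every model of dimension $M\ge M_0$ satisfies*
$$
\bigl\|S-e^{TA/2}Le^{-TA_*/2}\bigr\|\le\frac CM\|L\|,\qquad C^{-1}\|L\|\le\|S\|\le C\|L\|.
$$

*Proof.* Write $f=\phi(A_*)b_*$ with $\deg\phi<M$, and let $\ell(f)$ be the coefficient of $z^{M-1}$ in $\phi$. The vector $A_*f$ corresponds to the polynomial $z\phi-\ell(f)\chi$. Hence $(AL-LA_*)f=\ell(f)\chi(A)b$, and
$$
\|\chi(A)b\|\,\|\ell\|\le2a\|L\|.\tag{3.4}
$$
If $\chi(\zeta)\ne0$, the vector $(\zeta-A_*)^{-1}f$ corresponds to the polynomial $(\phi(z)-\chi(z)\phi(\zeta)/\chi(\zeta))/(\zeta-z)$. Its coefficient of $z^{M-1}$ gives
$$
\ell\bigl((\zeta-A_*)^{-1}f\bigr)=\phi(\zeta)/\chi(\zeta).\tag{3.5}
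$$

Apply Lemma 3.2 on the disc of radius $R=a+1$. By (3.5), $\mathcal I\le C\|\ell\|\|f\|$. Since $p(A_*)b_*=W(A_*)^{-1}f$, equation (3.2) gives
$$
Sf=W(A)LW(A_*)^{-1}f+G(A)\chi(A)b.
$$
Cauchy's formula and (3.4) bound the last term by $C\|L\|\|f\|/M$. The first assertion now follows from (3.1). The second follows because $\|e^{TA/2}Le^{-TA_*/2}\|$ lies between $e^{-aT}\|L\|$ and $e^{aT}\|L\|$. ∎

### 3.2. Convergence of Moment-Based Designs

Return to (2.1), and fix a design. For admissible $N$, write $S_N,L_N,\ell_N,\chi_N$ for the objects attached to the model $(A_N,b)$, whose dimension is $nN$. Limits in $N$ are taken along admissible orders, of which there are infinitely many by Theorem 2.2(a).

Given initial and target profiles $x_0$ and $x_F$, the method produces the state
$$
x_N(T)=e^{TA}x_0+S_N\bigl(\Pi_Nx_F-e^{TA_N}\Pi_Nx_0\bigr).
$$
We say that the design *converges* if $x_N(T)\to x_F$ for all $x_0,x_F\in\mathcal X$. For $x_0=0$, the worst error over targets of norm one differs from $\|S_N\|$ by at most one.

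**Corollary 3.4.** *The design converges if and only if $\sup_N\|L_N\|<\infty$. In particular, convergence depends neither on $T$ nor on the choice of design.*

*Proof.* Necessity follows from the uniform boundedness principle and Theorem 3.3.

Conversely, for fixed $k$ and large $N$ we have $A_N^kb=A^kb$, so $L_N\Pi_NA^kb=A^kb$. By density and boundedness, $L_N\Pi_N\to I$ strongly. The power series shows that $e^{tA_N}\Pi_N\to e^{tA}$ strongly for each real $t$. By Theorem 3.3, $S_Nf_N\to f$ whenever $f_N\in\mathcal X_N$ and $f_N\to f$. This gives $x_N(T)\to x_F$. ∎

The criterion suggests choosing the moments so that $L$ is an isometry. Let $\mathcal K_M=\operatorname{span}\{b,\dots,A^{M-1}b\}$, with $\mathcal K_0=\{0\}$. The *Krylov model* is the orthogonal compression of $(A,b)$ to $\mathcal K_M$, as in Arnoldi's method [19]. For $\dot x=\beta x+u$, it coincides with the Legendre truncation.

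**Theorem 3.5.** *Let $(A,b)$ be any approximately controllable, bounded, single-input system on an infinite-dimensional real Hilbert space. Then every Krylov model is controllable, and every design on these models converges. For $x_0=0$, each $\theta\in(0,1)$ and all large $M$,*
$$
\|x_M(T)-x_F\|\le C\sum_{j=0}^M\theta^j\operatorname{dist}(x_F,\mathcal K_{M-j}),
$$
*where $C$ depends only on $\theta,\|A\|,T,\kappa$.*

*Proof.* We have $\dim\mathcal K_M=M$ and $A_*^kb=A^kb$ for $k<M$. So the model is controllable and $L$ is the inclusion. Convergence follows as in Corollary 3.4.

Let $f=\phi(A)b$, with $\deg\phi<M$, be the projection of $x_F$ onto $\mathcal K_M$. Apply (3.3) on a disc of radius $R=\max(a/\theta,a+2)$. Then $|Y|\le C\mathcal I$ on $|z|\le a+1$. By (3.5) and the Neumann series,
$$
\|f-Sf\|\le C\|\chi(A)b\|\sum_{j\ge0}R^{-j}|\ell(A_*^jf)|.
$$
The functional $\ell A_*^j$ vanishes on $\mathcal K_{M-1-j}$, where negative indices denote $\{0\}$. Hence
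$$
|\ell(A_*^jf)|\le\|\ell\|\,a^j\operatorname{dist}(x_F,\mathcal K_{M-1-j}).
$$
Now use (3.4), sum the geometric tail, and add $\|x_F-f\|$. ∎

Thus this design inherits every algebraic or geometric rate of best approximation from the spaces $\mathcal K_M$.

## 4. Truncation Error Analysis

We now estimate the lift for Legendre moments. Let $\lambda_1(\beta),\dots,\lambda_n(\beta)$ be a continuous enumeration of the eigenvalues of $A(\beta)$. Define
$$
\Sigma=\bigcup_j\lambda_j([-1,1]),\qquad
U(z)=\int\log|\Delta(z,\beta)|\,d\omega(\beta),\qquad
\Lambda=\max_\Sigma U-\min_\Sigma U.
$$
The function $U$ is continuous on $\mathbb C$. Indeed, $U(z)$ is the logarithmic Mahler measure of $\Delta(z,(s+s^{-1})/2)$, which is a nonzero Laurent polynomial in $s$ of bounded degree by Lemma 2.1(a).

The *density of states* is the probability measure $\mu=\frac1n\sum_j(\lambda_j)_*\omega$. Since $U(z)=n\int\log|z-\zeta|\,d\mu(\zeta)$, Frostman's characterization [20, Chapter I] shows that $\Lambda=0$ if and only if $\mu$ is the equilibrium measure of $\Sigma$.

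### 4.1. An Exponential Lower Bound

Let $K(\beta)=[b,Ab,\dots,A^{n-1}b](\beta)$. By Lemma 2.1(b), $\det K$ is not identically zero. For a polynomial $p$ and $v=p(A(\beta))b(\beta)$, we have $p(A)K=[v,Av,\dots,A^{n-1}v]$. Therefore
$$
|\det K(\beta)|\,|p(\lambda_j(\beta))|\le C\,|p(A(\beta))b(\beta)|.\tag{4.1}
$$

**Lemma 4.1.** *The set $\mathbb C\setminus\Sigma$ is connected and dense.*

*Proof.* The set $\Sigma$ is compact and semialgebraic of dimension one. It is thus a finite graph with rectifiable edges, and its complement is dense. If the complement is disconnected, $\Sigma$ contains a Jordan curve $\Gamma$. Choose $\zeta\notin\Sigma$ inside $\Gamma$.

The functions $\lambda_j'/\det K$ have finitely many singular points in $[-1,1]$, with Puiseux expansions at each. Hence there is a nonzero polynomial $s$, with all zeros in $\Sigma$, such that every $s(\lambda_j)\lambda_j'/\det K$ is bounded. Cauchy's formula on $\Gamma$ and (4.1) give
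$$
|s(\zeta)p(\zeta)|\le C\sum_j\int_{-1}^1|(sp)(\lambda_j(\beta))|\,|\lambda_j'(\beta)|\,d\beta\le C\|p(A)b\|.
$$
So $p(A)b\mapsto p(\zeta)$ extends to a nonzero bounded functional on $\mathcal X$. It annihilates $(\zeta-A)\mathcal X=\mathcal X$, a contradiction. ∎

**Lemma 4.2.** *There is an open dense set $\mathcal G\subset\mathbb C$ such that, for each $\zeta\in\mathcal G$,*
$$
N^{-1}\log|\chi_N(\zeta)|\to U(\zeta),\qquad\limsup_N\|(\zeta-A_N)^{-1}\|<\infty.
$$

*Proof.* For $G_N$ in place of $A_N$, both statements hold at every $\zeta\notin\Sigma$, because $G_N\cong\bigoplus_kA(\beta_k)$. We transfer them using the band structure.

An entry of $\Pi_NJ^l\Pi_N-J_N^l$ is a weighted sum over nearest-neighbor paths of length $l$ that reach the index $N$. Hence, for $N>d$,
$$
A_N-G_N=V_N\Theta_NV_N^*,
$$
where $V_N$ embeds the last $d$ vector moments. The $nd\times nd$ matrices $\Theta_N$ converge, since the off-diagonal entries of $J$ do.

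The blocks of $V_N^*(\zeta-G_N)^{-1}V_N$ are the integrals of $(\zeta-A(\beta))^{-1}$ against the signed measures
$$
\sum_kw_kP_{N-i}(\beta_k)P_{N-j}(\beta_k)\,\delta_{\beta_k},\qquad1\le i,j\le d.
$$
These measures have total variation at most one, and their moments $(J_N^l)_{N-i,N-j}$ converge. So they converge weakly. It follows that
$$
\frac{\chi_N(\zeta)}{\det(\zeta-G_N)}=\det\bigl(I-\Theta_NV_N^*(\zeta-G_N)^{-1}V_N\bigr)
$$
converges on $\mathbb C\setminus\Sigma$ to a holomorphic function that tends to $1$ at infinity. By Lemma 4.1, its zeros are isolated. Let $\mathcal G$ be the set where it is nonzero. There the first statement is immediate, and the Woodbury identity gives the second. ∎

**Theorem 4.3.** *For every $L^2$-controllable single-input polynomial ensemble and every design,*
$$
\liminf_NN^{-1}\log\|S_N\|\ge\Lambda.
$$
*If $0<\delta<\Lambda$, there is a real-analytic target $x_F$ such that, with $x_0=0$,*
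$$
\liminf_NN^{-1}\log\|x_N(T)-x_F\|\ge\Lambda-\delta.
$$
*Indeed, this holds almost surely for $x_F=\sum_ke^{-\delta k}\xi_kP_k$, where the $\xi_k$ are independent standard Gaussian vectors in $\mathbb R^n$.*

*Proof.* We bound both factors in (3.4) from below.

Take $\phi=1$ in (3.5) and $\zeta\in\mathcal G$. Lemma 4.2 gives $\liminf N^{-1}\log\|\ell_N\|\ge-U(\zeta)$. Since $\mathcal G$ is dense and $U$ is continuous,
$$
\liminf_NN^{-1}\log\|\ell_N\|\ge-\min_\Sigma U.\tag{4.2}
$$

Next fix $j$. For all but finitely many $\beta_*\in(-1,1)$, there is a closed disc centered at $\beta_*$ on which $\lambda_j$ extends holomorphically, and whose real diameter $I_0\subset(-1,1)$ contains no zero of $\det K$. The extension is nonconstant by Lemma 2.1(a). The functions $f_N=\chi_N\circ\lambda_j$ are bounded by $e^{C_0N}$ on the disc, and (4.1) gives
$$
\|f_N\|_{L^2(I_0)}\le C\|\chi_N(A)b\|.
$$

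Choose $\gamma$ in the open upper half-disc with $\lambda_j(\gamma)\in\mathcal G$. Such points are dense there, by the open mapping theorem. Let $\eta$ be the harmonic measure of the semicircle seen from $\gamma$. On $I_0$, harmonic measure has a bounded density. Subharmonicity and Jensen's inequality therefore give
$$
\log|f_N(\gamma)|\le\eta C_0N+(1-\eta)\log\bigl(C_\gamma\|f_N\|_{L^2(I_0)}\bigr).
$$
Divide by $N$ and apply Lemma 4.2. Then let $\gamma\to\beta_*$, so that $\eta\to0$. The points $\lambda_j(\beta_*)$ obtained in this way are dense in $\Sigma$, and hence
$$
\liminf_NN^{-1}\log\|\chi_N(A)b\|\ge\max_\Sigma U.\tag{4.3}
$$
The first assertion follows from (3.4), (4.2), (4.3) and Theorem 3.3.

The random target has exponentially decaying coefficients almost surely, so it is real-analytic. Let $v_N\in\mathcal X_N$ be a unit right singular vector of $S_N$ for its largest singular value. Then
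$$
\|S_N\Pi_Nx_F\|\ge\|S_N\|\,|\langle v_N,x_F\rangle|.
$$
The inner product is a centered Gaussian variable with standard deviation at least $e^{-\delta N}$. Its modulus is below $N^{-2}e^{-\delta N}$ with probability at most $N^{-2}$. The Borel–Cantelli lemma completes the proof. ∎

Almost surely, this target also lies outside the finite-dimensional range of every $S_N$. Its errors are then bounded away from zero over all admissible orders. For a small tolerance, neither algorithm of [1] can meet its stopping criterion, even in exact arithmetic.

### 4.2. The Exact Rate for Affine Drifts

Call the ensemble *regular* if $(j,\beta)\mapsto\lambda_j(\beta)$ is injective, and none of $\lambda_1',\dots,\lambda_n',\det K$ vanishes on $[-1,1]$. The eigenvalues are then simple and analytic. These are the sufficient conditions of [2] for uniform ensemble controllability, with the added requirement $\lambda_j'\ne0$.

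**Theorem 4.4.** *Let the single-input ensemble be regular, with $A$ affine. Then every $N>\deg b$ is admissible, and every design satisfies*
$$
\|S_N\|\le Ce^{\Lambda N},\qquad\lim_NN^{-1}\log\|S_N\|=\Lambda.
$$
*The design converges if and only if the density of states is the equilibrium measure of $\Sigma$.*

*Proof.* The truncation consists of controllable members with disjoint spectra, so it is controllable. By Theorems 3.3 and 4.3 and Corollary 3.4, it suffices to show that $\|L_N\|\le Ce^{\Lambda N}$.

Diagonalization gives $|p(A(\beta))b(\beta)|^2\asymp\sum_j|p(\lambda_j(\beta))|^2$, uniformly in $p$ and $\beta$. By (2.2), we must therefore prove
$$
\sum_j\|p\circ\lambda_j\|^2\le Ce^{2\Lambda N}\sum_{i,k}w_k|p(\lambda_i(\beta_k))|^2\qquad(\deg p<nN).\tag{4.4}
$$

By regularity, $\Delta(\lambda_j(\beta),\gamma)=(\beta-\gamma)R_j(\beta,\gamma)$, where $R_j$ is analytic and zero-free on $[-1,1]^2$. Hence
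$$
\chi_N(\lambda_j(\beta))=\Omega_j(\beta)\prod_k(\beta-\beta_k),\qquad\Omega_j(\beta)=\prod_kR_j(\beta,\beta_k).\tag{4.5}
$$
By (2.2), $N^{-1}\log|\Omega_j(\beta)|$ is a Riemann sum in $\theta$ of a smooth function. Since $\int\log|\beta-\gamma|\,d\omega(\gamma)=-\log2$ on $[-1,1]$, we obtain, uniformly in $\beta$,
$$
\log|\Omega_j(\beta)|=N\bigl(U(\lambda_j(\beta))+\log2\bigr)+O(1).\tag{4.6}
$$

Put $y_{ik}=p(\lambda_i(\beta_k))/\Omega_i(\beta_k)$. Lagrange's formula at the zeros of $\chi_N$ becomes
$$
\frac{p(\lambda_j(\beta))}{\Omega_j(\beta)}=\sum_{i,k}y_{ik}\,\frac{P_N(\beta)}{P_N'(\beta_k)}\,\frac{\lambda_i'(\beta_k)}{\lambda_j(\beta)-\lambda_i(\beta_k)}.
$$
The last factor equals $\delta_{ij}/(\beta-\beta_k)$ plus a uniformly bounded function. The singular part yields the Gauss interpolant of $(y_{jk})_k$, whose squared norm is $\sum_kw_k|y_{jk}|^2$. Since $|P_N'(\beta_k)|^{-2}\le w_k/N$, the bounded part contributes at most
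$$
C|P_N(\beta)|\Bigl(\sum_{i,k}w_k|y_{ik}|^2\Bigr)^{1/2}.
$$
Thus $\|(p\circ\lambda_j)/\Omega_j\|^2\le C\sum_{i,k}w_k|y_{ik}|^2$. By (4.6), $|\Omega_j(\beta)/\Omega_i(\beta_k)|\le Ce^{\Lambda N}$, and (4.4) follows. ∎

### 4.3. Ensembles with Real or Imaginary Spectrum

For these ensembles, the condition $\Lambda=0$ can be read from the characteristic polynomial. No regularity is assumed.

**Theorem 4.5.** *Consider an $L^2$-controllable single-input polynomial ensemble with $\Sigma\subset\mathbb R$ or $\Sigma\subset i\mathbb R$.*

(a) *$\Lambda=0$ if and only if*
$$
\Delta(z,\beta)=q(z)-c\beta\tag{4.7}
$$
*for a polynomial $q$ and a constant $c\ne0$.*

(b) *If $A$ is affine, the design converges if and only if (4.7) holds and $(A(\beta),b(\beta))$ is controllable for every $\beta\in[-1,1]$.*

(c) *If $A(\beta)$ is symmetric, the design converges if and only if $n=1$, $A$ is affine and $b$ has no zero in $[-1,1]$. If $A(\beta)$ is skew-symmetric, then $\Lambda>0$.*

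*Proof.* (a) If (4.7) holds, then $q(z)/c\in[-1,1]$ on $\Sigma$. So $U=\log|c/2|$ there.

Conversely, suppose that $U=U_0$ on $\Sigma$. Replacing $\Delta$ by $i^{-n}\Delta(iz,\beta)$ if necessary, we may assume that $\Sigma\subset\mathbb R$ and that $\Delta$ has real coefficients. For $z\notin\Sigma$, put
$$
\Psi(z)=\exp\int\log\Delta(z,\beta)\,d\omega(\beta),
$$
using any logarithm that is continuous in $\beta$. The choice is immaterial because $\omega$ has mass one. The function $\Psi$ is holomorphic, zero-free and real on $\mathbb R\setminus\Sigma$. It satisfies $|\Psi|=e^U$, and $\Psi(z)\sim z^n$ at infinity.

By Lemma 2.1(c), near some interval $I_0\subset\Sigma$ we can factor
$$
\Delta(z,\beta)=(\xi(z)-\beta)\widetilde\Delta(z,\beta).
$$
Here $\xi$ is holomorphic with $\xi(I_0)\subset(-1,1)$, and $\widetilde\Delta$ has no zero for $\beta\in[-1,1]$. Let $\Phi(\xi)=\xi+\sqrt{\xi^2-1}$, with $|\Phi|>1$ off $[-1,1]$. For nonreal $z$ near $I_0$ we then have
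$$
\Psi=\Phi(\xi)\,\widetilde\Psi,\qquad \widetilde\Psi=\tfrac12\exp\int\log\widetilde\Delta\,d\omega.
$$
The function $\widetilde\Psi$ is holomorphic across $I_0$. On $I_0$ it is real and has modulus $e^{U_0}$. So it is a constant $\sigma=\pm e^{U_0}$.

Set $q=\Psi+\sigma^2/\Psi$. Since $|\Psi|\to|\sigma|$ at $\Sigma$, the imaginary part of $q$ tends to zero at every real point. By reflection, $q$ is entire, and so it is a monic polynomial of degree $n$. Near $I_0$ we have $q=2\sigma\xi$. Hence $q(z)-2\sigma\beta$ divides $\Delta$. Both are monic of degree $n$ in $z$, so they are equal.

(b) By (a) and Theorem 4.3, we may assume (4.7). Then $q(A(\beta))=c\beta I$. Every polynomial $p$ of degree less than $nN$ is uniquely of the form $\sum_{i<n}z^iy_i(q(z)/c)$ with $y\in\mathcal X_N$, and then $p(A)b=Ky$. Consequently,
$$
\|L_N\|^2=\sup_{0\ne y\in\mathcal X_N}\frac{\int|Ky|^2\,d\beta}{\sum_kw_k|K(\beta_k)y(\beta_k)|^2}.
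$$
If $K$ is invertible on $[-1,1]$, this is bounded, by (2.2).

Suppose instead that $K(\beta_*)v=0$ with $v\ne0$ and $\beta_*\in[-1,1]$. Choose $k$ with $|\theta_k-\arccos\beta_*|\le\pi/N$, and take $y=vP_N/(\beta-\beta_k)$. The numerator is at least $\frac14\int|Kv|^2P_N^2\,d\beta$, which has a positive limit. By (2.2), the denominator is at most
$$
CN\,\frac{|\beta_k-\beta_*|^2}{1-\beta_k^2}=O(1/N),
$$
both for interior $\beta_*$ and for $\beta_*=\pm1$. So $\|L_N\|\to\infty$. Corollary 3.4 gives (b).

(c) In both cases, $\pm\operatorname{tr}A(\beta)^2$ is the sum of the squares of the entries, so it has degree $2d\ge2$. If (4.7) holds with $n\ge2$, Newton's identities show that this degree is at most one. Thus $\Lambda=0$ forces $n=1$ and $A$ affine. In the symmetric case, apply (b). In the skew-symmetric case, $n=1$ would give $A=0$, contrary to Lemma 2.1(a). ∎

### 4.4. Ensembles of Harmonic Oscillators

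**Example 4.6.** Let $c>1$, and consider the regular ensemble
$$
\dot x=(c+\beta)\begin{pmatrix}0&-1\\1&0\end{pmatrix}x+\begin{pmatrix}1\\0\end{pmatrix}u,\qquad x_0=0,\quad x_F\equiv\begin{pmatrix}0\\1\end{pmatrix}.
$$
Here $U(z)=\log|\Phi(c+iz)\Phi(c-iz)/4|$, and so
$$
\Lambda=\operatorname{arccosh}(2c+1)-\operatorname{arccosh}(2c-1)>0.
$$
We claim that, for this particular target, every horizon and every design,
$$
\lim_NN^{-1}\log\|x_N(T)-x_F\|=\operatorname{arccosh}(2c+1)-\operatorname{arccosh}(2c^2-1).\tag{4.8}
$$
The right side is positive exactly when $c<(1+\sqrt5)/2$.

To prove (4.8), apply Lemma 3.2 to the upper and lower half-discs of radius $R=2(c+1)$, with $\phi=i$ and $\phi=-i$ respectively. Then $\phi(A)b=\phi(A_N)b=x_F$. We have
$$
\frac{\chi_N(\zeta)}{\chi_N(0)}=\prod_k\Bigl(1+\frac{\zeta^2}{(c+\beta_k)^2}\Bigr).
$$
On the semicircles, this ratio has modulus at least $3^N$. For real $\zeta=s$, it lies between $(1+s^2/(c+1)^2)^N$ and $(1+s^2/(c-1)^2)^N$. So the positive measure $ds/\chi_N(s)$ on $[-R,R]$ has mass $m_N\asymp N^{-1/2}/\chi_N(0)$, and after normalization it concentrates at $0$. In particular, $\mathcal I=O(m_N)$.

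The two traversals of the diameter in (3.3) add. Using (3.1) and (3.2), we obtain
$$
Y(z)/m_N\to-e^{Tz/2}/(\pi z)\quad\text{uniformly on }\Sigma.
$$
Since $A$ is normal, $\|x_N(T)-x_F\|\asymp m_N\|\chi_N(A)b\|$. By (4.3), (4.5) and (4.6), the exponential rate of this quantity is $\max_\Sigma U-U(0)$, which is (4.8).

In contrast, the oscillators $\ddot y+(c+\beta)y=u$ with $c>1$ have $\Delta=z^2+c+\beta$, and their design converges by Theorem 4.5(b). Legendre moments therefore give a convergent design when the parameter is the stiffness, and fail to do so when it is the frequency.

## 5. Conclusion

Every $L^2$-controllable polynomial ensemble has controllable Legendre truncations of arbitrarily high order. With one input, the designs of Definition 3.1 can converge for all data only if the density of states is the equilibrium measure of the spectrum. This condition is also sufficient for regular ensembles with affine drift, and it leads to a complete classification for symmetric drifts. Krylov moments remove the obstruction for all bounded, approximately controllable single-input systems. We have not determined the exact growth rate for general non-affine drifts, nor a convergence criterion for several inputs.

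## Appendix A. Inequalities for Functions with Zero Boundary Data

Norms in this appendix are those of $L^2(0,T)$. Let $\pi_M$ be the monic Legendre polynomial of degree $M$ on $[0,T]$, and put
$$
\gamma_M=\frac{\|\pi_M\|}{M!}=\frac{T^{M+1/2}M!}{(2M)!\sqrt{2M+1}}.
$$
Let $\rho_M$ be the probability density proportional to $(t(T-t))^M$. The density $\rho$ of Section 3 is $\rho_{M-1}$.

**Lemma A.1.** *Let $\psi\in H_0^M(0,T)$, and let $\chi$ be monic of degree $M$ with zeros in $|z|\le a$.*

(i) *For $0\le j\le M$, $\ \|\psi^{(M-j)}\|\le T^j\frac{(M-j)!}{M!}\|\psi^{(M)}\|$.*

(ii) *$\|\chi(D)\psi\|\le e^{aT}\|\psi^{(M)}\|$. If $\chi$ is real and $M\ge2e^{a^2T^2}$, then also $\|\psi^{(M)}\|\le\sqrt2\,\|\chi(D)\psi\|$.*

(iii) *$|F_\psi(z)|\le e^{T|z|}\gamma_M\|\psi^{(M)}\|$.*

(iv) *For $M\ge1$, $\|\rho_M^{(M)}\|=1/\gamma_M$ and $\gamma_M\le T\gamma_{M-1}/M$. Also, $F_{\rho_M}(z)=e^{Tz/2}+O(1/M)$ locally uniformly.*

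*Proof.* (i) For $1\le l<M$, the function $g=\psi^{(l)}$ is orthogonal to the polynomials of degree less than $l$. Its Legendre expansion gives
$$
l(l+1)\|g\|^2\le\int_0^Tt(T-t)|g'|^2\,dt\le\tfrac14T^2\|g'\|^2.
$$
Hence $\|\psi^{(l)}\|\le T\|\psi^{(l+1)}\|/(l+1)$. For $l=0$, this is Poincaré's inequality. Iteration gives (i).

(ii) The coefficient of $z^{M-j}$ in $\chi$ has modulus at most $\binom Mja^j$. With (i), this proves the upper bound.

If $\chi$ is real with zeros $z_l$, then $|\chi(is)|^2=\prod_l(s^2+z_l^2)$ for real $s$. Extend $\psi$ by zero. Plancherel's theorem and (i) give
$$
\Bigl|\|\chi(D)\psi\|^2-\|\psi^{(M)}\|^2\Bigr|
\le\sum_{j=1}^M\binom Mja^{2j}\|\psi^{(M-j)}\|^2
\le\frac{e^{a^2T^2}}M\|\psi^{(M)}\|^2,
$$
which proves the lower bound.

(iii) Choose $g$ with $g^{(M)}(t)=e^{(T-t)z}$ that vanishes at the zeros of $\pi_M$. The Hermite–Genocchi formula gives $|g|\le e^{T|z|}|\pi_M|/M!$. Since $F_\psi(z)=(-1)^M\int g\,\psi^{(M)}dt$, the Cauchy–Schwarz inequality gives (iii).

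(iv) By Rodrigues' formula, $\rho_M^{(M)}$ is a multiple of $\pi_M$. Integration by parts gives $\int\rho_M^{(M)}\pi_M\,dt=(-1)^MM!$, which determines its norm. The bound on $\gamma_M/\gamma_{M-1}$ follows from the formula for $\gamma_M$. Finally, $\rho_M$ has mean $T/2$ and variance $T^2/(4(2M+3))$, so Taylor's formula gives the last assertion. ∎

## References

[1] X. Ning, G. Cheng, W. Zhang, and J.-S. Li, *Legendre-moment transform for linear ensemble control and computation*, arXiv:2401.01770, 2024.

[2] U. Helmke and M. Schönlein, *Uniform ensemble controllability for one-parameter families of time-invariant linear systems*, Systems Control Lett., 71 (2014), pp. 69–77.

[3] J.-S. Li and J. Qi, *Ensemble control of time-invariant linear systems with linear parameter variation*, IEEE Trans. Automat. Control, 61 (2016), pp. 2808–2820.

[4] G. Dirr and M. Schönlein, *Uniform and $L^q$-ensemble reachability of parameter-dependent linear systems*, J. Differential Equations, 283 (2021), pp. 216–262.

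[5] A. Zlotnik and J.-S. Li, *Synthesis of optimal ensemble controls for linear systems using the singular value decomposition*, arXiv:1109.5322, 2011.

[6] M. Schönlein, *Computation of open-loop inputs for uniformly ensemble controllable systems*, arXiv:2105.14812, 2021.

[7] J. L. Walsh, *Interpolation and Approximation by Rational Functions in the Complex Domain*, 5th ed., AMS, 1969.

[8] P. Erdős and P. Turán, *On interpolation I*, Ann. of Math., 38 (1937), pp. 142–155.

[9] T. A. Driscoll and B. Fornberg, *Interpolation in the limit of increasingly flat radial basis functions*, Comput. Math. Appl., 43 (2002), pp. 413–422.

[10] R. B. Platte and T. A. Driscoll, *Polynomials and potential theory for Gaussian radial basis function interpolation*, SIAM J. Numer. Anal., 43 (2005), pp. 750–766.

[11] T. I. Seidman, *How violent are fast controls?*, Math. Control Signals Systems, 1 (1988), pp. 89–95.

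[12] R. Triggiani, *Controllability and observability in Banach space with bounded operators*, SIAM J. Control, 13 (1975), pp. 462–491.

[13] G. Szegő, *Orthogonal Polynomials*, 4th ed., AMS, 1975.

[14] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[15] J. H. Wahab, *New cases of irreducibility for Legendre polynomials*, Duke Math. J., 19 (1952), pp. 165–176.

[16] B. Kadets and D. Mangoubi, *Root sharing and 2-adic interpolation for Legendre polynomials*, arXiv:2611.09312, 2026.

[17] Z. Deng, *A proof of the common root conjecture for Legendre polynomials*, arXiv:2609.22330, 2026.

[18] M. Fliess, J. Lévine, P. Martin, and P. Rouchon, *Flatness and defect of non-linear systems: introductory theory and examples*, Internat. J. Control, 61 (1995), pp. 1327–1361.

[19] Y. Saad, *Analysis of some Krylov subspace approximations to the matrix exponential operator*, SIAM J. Numer. Anal., 29 (1992), pp. 209–228.

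[20] E. B. Saff and V. Totik, *Logarithmic Potentials with External Fields*, Springer, 1997.
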